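# Almost Sure Secrecy by Withholding Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports the output of an unstable linear Gaussian plant over packet-dropping links, with no acknowledgments and no shared key. It may withhold measurements but cannot alter them. We ask when a causal, possibly data-dependent, withholding rule makes an eavesdropper's uncertainty diverge almost surely. The answer depends on an explicit index $\kappa$ of the plant, which is infinite unless the ratio of two distinct eigenvalues of modulus at least one is a root of unity. Let $p_1,p_2>0$ be the reception probabilities of the user and the eavesdropper, and let $\chi(p_1)$ be the capacity of the corresponding Z-channel. If the user's error must be bounded in probability, almost sure secrecy is achievable when $p_2<p_1$ and $\kappa<\chi(p_1)$, and impossible when $p_2\ge p_1$ or $\kappa>\chi(p_1)$. If it must be bounded in mean square, almost sure secrecy is achievable over some pair of lossy links if and only if $\kappa<\log2$.

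## 1. Introduction

A wireless sensor can be overheard, and its measurements reveal the state of the process it monitors. The least intrusive defense leaves the packets unchanged and controls only which of them are sent.

Tsiamis, Gatsis and Pappas (2016) analyzed this defense for unstable plants, with packets withheld by independent coin flips. Suppose the user can track the plant when everything is sent. They showed that a suitable coin keeps the user's expected error bounded, and makes the eavesdropper's diverge, exactly when the user has the better link. They also observed that the eavesdropper's actual error keeps returning to small values.

Later work changed the resources of the sensor. With acknowledgments, scheduling gives divergence in expectation under weaker conditions (Leong et al., 2017), and encoding the state gives almost sure divergence (Tsiamis et al., 2017). Kennedy et al. (2024) replace acknowledgments by a pre-arranged sequence and encode the packets. Wiese et al. (2016) use zero-error codes over nonstochastic wiretap channels. To our knowledge, it has not been asked whether the returns to small error are caused by the coin or by withholding itself. They seem unavoidable, since every intercepted packet is a true measurement.

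In this paper we show that they are unavoidable for almost every plant, and we identify the exceptions. In an exceptional plant, part of the state is invisible at a periodic set of times. The sensor can transmit only at those times and describe the invisible part through the pattern of its silences. Almost sure secrecy then needs no acknowledgment, no key and no change to any packet.

Section 3 gives matching conditions, up to a boundary case, when the user's error must be bounded in probability (Theorem 1). Section 4 characterizes the plants for which it can also be bounded in mean square over some lossy link (Theorem 4). Section 5 gives examples, and Section 6 concludes.

Several ingredients come from elsewhere. The role of roots of unity in intermittent Kalman filtering was found by Mo and Sinopoli (2010) and Park and Sahai (2013). Jungers et al. (2018) applied zeros of linear recurrences to observability under data loss. Timing as a carrier of information appears in Anantharam and Verdú (1996) and Khojasteh et al. (2020). We use random labeling of cells (Sahai and Mitter, 2006), a distance property like that of tree codes (Schulman, 1996), and coset coding (Ozarow and Wyner, 1984). Letting the dynamics amplify a small secret is an idea of Wiese et al. (2016) and Tsiamis et al. (2017).

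## 2. Problem Formulation

We use the model of Tsiamis et al. (2016). The plant is
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$
with $x(k)\in\mathbb R^n$. The initial state and the noises are independent, zero-mean and Gaussian, with covariances $\Sigma_0,Q,R\succ0$. The pair $(A,C)$ is detectable and $\rho(A)>1$.

A *withholding mechanism* chooses $u(k)\in\{0,1\}$ as a function of $y(0),\dots,y(k)$ and of private randomness. The user ($i=1$) and the eavesdropper ($i=2$) observe
$$\hat y_i(k)=\begin{cases}y(k)&\text{if }u(k)\gamma_i(k)=1,\\ \varepsilon&\text{otherwise.}\end{cases}$$
The $\gamma_i(k)$ are independent Bernoulli variables with means $p_i\in(0,1]$, independent of the plant and the sensor. The mechanism and all parameters are public.

Let $\mathcal Y_i(k)$ be generated by $\hat y_i(0),\dots,\hat y_i(k-1)$, and let $P_i(k)=\operatorname{Cov}(x(k)\mid\mathcal Y_i(k))$. The confidential quantity is $\Phi x(k)$ for a given matrix $\Phi$, the main case being $\Phi=I$. The eavesdropper's error is
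$$Z(k)=\operatorname{tr}\Phi P_2(k)\Phi^\top .$$

**Definition 1 (Reliability).** A mechanism is *reliable in mean square* if $\sup_k\mathbb E\operatorname{tr}P_1(k)<\infty$. It is *reliable in probability* if some $\mathcal Y_1(k)$-measurable estimates $\hat x(k)$ satisfy $\sup_k\mathbb P(|x(k)-\hat x(k)|>H)\to0$ as $H\to\infty$. ⋄

**Definition 2 (Almost Sure Secrecy).** A mechanism is *almost surely secret* if, for every $H>0$,
$$\Omega_k(H):=\sup_z\ \mathbb P\big(|\Phi x(k)-z|\le H\mid\mathcal Y_2(k)\big)\to0\quad\text{almost surely.}\quad\diamond$$

Since $Z(k)\ge H^2(1-\Omega_k(H))$, this implies $Z(k)\to\infty$ almost surely.

**Remark 1.** As in the original model, a receiver cannot distinguish silence from a drop. Thus $u(k)\mapsto u(k)\gamma_i(k)$ is a Z-channel. Its capacity in nats is $\chi(p_i)$, where
$$\chi(p)=\log\big(1+p(1-p)^{(1-p)/p}\big).$$
We have $\chi(1)=\log2$, and $\chi(p)<\log2$ for $p<1$. ⋄

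Below, $K$ and $\mu$ denote large and small positive constants that do not depend on time.

## 3. Almost Sure Secrecy

Let $X$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus at least one, and let $\Pi$ be the spectral projection onto $X$. Among the ratios of these eigenvalues, take those that are roots of unity, and let $d\ge1$ be the least common multiple of their orders. For $F\subseteq\{0,\dots,d-1\}$, define
$$N(F)=\{\xi\in X:\ CA^t\xi=0\text{ for all }t\ge0\text{ with }t\bmod d\in F\}.$$
Then $A^dN(F)=N(F)$. Put $\Delta(F)=|\det(A^d|_{N(F)})|$.

We say that $F$ *hides* $\Phi$ if $\Phi A^tN(F)\ne\{0\}$ for $t=0,\dots,d-1$, and hence for all $t\ge0$. The *hiding index* is
$$\kappa=\min\Big\{\frac{\log\Delta(F)}{|F|}:\ F\ne\emptyset,\ F\text{ hides }\Phi\Big\},$$
with $\min\emptyset=\infty$. It is the entropy produced by the invisible dynamics per permitted transmission time. If $d=1$, detectability gives $\kappa=\infty$.

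**Theorem 1 (Conditions for Almost Sure Secrecy).**

(i) If $p_2<p_1$ and $\kappa<\chi(p_1)$, some withholding mechanism is reliable in probability and almost surely secret. Under it, almost surely,
$$Z(k)\ge\mu k\quad\text{for all large }k.\tag{1}$$
If moreover $A$ has no eigenvalue on the unit circle, every sequence of $\mathcal Y_2(k)$-measurable estimates $\hat z(k)$ satisfies, almost surely,
$$|\Phi x(k)-\hat z(k)|\ge e^{\mu k}\quad\text{for all large }k.\tag{2}$$

(ii) If $p_2\ge p_1$ or $\kappa>\chi(p_1)$, no withholding mechanism is both reliable in probability and almost surely secret. If $\kappa>\chi(p_1)$, every mechanism that is reliable in probability satisfies
$$\liminf_{k\to\infty}Z(k)<\infty\quad\text{almost surely.}\quad\diamond\tag{3}$$

Conclusion (3) holds however small $p_2>0$ is. In the rest of this section we describe the mechanism and prove the theorem.

### The mechanism

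Fix a nonempty $F$ that hides $\Phi$, and write
$$N=N(F),\qquad \nu=\dim N,\qquad h=\tfrac1d\log\Delta(F),\qquad\lambda=\log\rho(A).$$
Choose an orthonormal basis of $X$ whose first $\nu$ vectors span $N$, and let $\mathcal L$ be its integer span.

The sensor transmits only in *slots*, that is, at times whose residue modulo $d$ lies in $F$. Time is divided into blocks $j=0,1,\dots$ of length $\tau=md$, each made of $m$ periods of length $d$. A block has three parts.

1. **Pilots.** There are $g\ge1$ groups of $n$ periods, in which the sensor transmits in every slot.
2. **One signaling bit.** In the next two periods, the sensor transmits in exactly one of two designated slots. Receiver $i$ learns which one with probability $p_i$, and otherwise sees an erasure. These erasures are independent of the plant and of the sensor's choices.
3. **A label.** In the remaining slots, $u$ spells one of $L$ binary codewords.

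The block *fails* if the user receives no complete pilot group or decodes the wrong label. We call this layout an *$(r,E)$-format* if $L\ge e^{r\tau}$ and, for every codeword, the failure probability is at most $e^{-E\tau}$.

The label describes a shifted state. Let $\xi_j=\Pi x(j\tau)$ and $\bar A=A^\tau|_X$. By detectability, some linear function $\bar\xi_j$ of the first $n$ outputs of block $j$ equals $\xi_j$ when the noises in that block vanish.

The sensor draws independent uniform secrets $b_1,b_2,\dots\in\{0,1\}^\nu\subset N$. For a large power of two $G$, it forms the offset
$$o_j=\sum_{i:\ iG\le j<i(G+1)}\bar A^{\,j-iG}b_i\ \in N$$
and rounds $\bar\xi_j+o_j$ to a nearest point $c_j\in\mathcal L$. The label of block $j$ is $\lfloor L\{\alpha_j\cdot c_j\}\rfloor$, where $\{\cdot\}$ is the fractional part and the $\alpha_j$ are fixed public vectors. The signaling bits carry the secrets, in advance, through a wiretap code.

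Each secret looks like process noise, grows with the plant, and affects no transmitted value. It is retired after $i$ blocks, which limits the harm to a user who missed it.

**Proposition 2.** Let $r>h$ and $0<\eta\le2$, and put
$$\beta=\frac{r-h}{2(r-h+3n\lambda)},\qquad E=\frac{11\eta\lambda}{\beta}.$$
There is $\tau_0$, independent of $p_1$ and $p_2$, with the following property. Suppose that an $(r,E)$-format of length $\tau\ge\tau_0$ exists and that $p_2<p_1$. Then $G$, the $\alpha_j$ and the wiretap code can be chosen so that:

- the user has estimates with $\sup_k\mathbb E|x(k)-\hat x(k)|^\eta<\infty$;
- the mechanism is almost surely secret and satisfies (1), and it satisfies (2) if $A$ has no eigenvalue on the unit circle. ⋄

The proof is in the Appendix.

### Sufficiency

Let $F$ attain $\kappa$. Since $\kappa<\chi(p_1)$, we can pick $r$ with $h<r<|F|\chi(p_1)/d$. Take $g=\lceil\phi m\rceil$, with $\phi>0$ so small that $rd<(1-n\phi)|F|\chi(p_1)$.

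The label rate is then below capacity, so there are codes whose maximal error probability decays exponentially in $\tau$ (Gallager, 1968, Section 5.6). All pilot groups are incomplete with probability at most $(1-p_1^{nd})^g$. Hence, for some $E'>0$, $(r,E')$-formats exist for all large $m$. Proposition 2, with $\eta$ small enough that $11\eta\lambda/\beta\le E'$, proves part (i).

### Necessity

If $p_2\ge p_1$, the eavesdropper can keep each intercepted packet with probability $p_1/p_2$. The state and the retained packets then have the same joint law as for the user. Reliability in probability gives $\inf_k\mathbb E\,\Omega_k(H)\ge1/2$ for some $H$, which rules out almost sure secrecy.

Now let $\kappa>\chi(p_1)$. A *window* is an interval $[a,a+W)$, where $a$ and $W$ are positive multiples of $d$. For a set of times $\mathcal T$ and $k\ge a$, let
$$V_k=\{\xi\in X:\ CA^{t-a}\xi=0\text{ for all }t\in\mathcal T\cap[a,k)\}.$$
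We say that $\mathcal T$ *exposes* a time $k$ in the window if $\Phi A^{k-a}V_k=\{0\}$.

**Lemma 3.** Let $\kappa>\chi(p_1)$, and let the mechanism be reliable in probability. For every $\delta>0$ there is $W$ such that, in each window of length $W$, the transmission times expose some time with probability at least $1-\delta$. ⋄

The proof is in the Appendix. Fix $\delta$ and such a $W$.

Suppose that the *intercepted* times expose $k$. This event belongs to $\mathcal Y_2(k)$. On it, for $\xi\in X$, the vector $\Phi A^{k-a}\xi$ is a linear function of the vectors $CA^{t-a}\xi$ at intercepted times $t\in[a,k)$. Apply that function to the intercepted outputs. There are finitely many interception patterns, so the result differs from $\Phi x(k)$ by at most
$$K\Big(|(I-\Pi)x(a)|+\sum_{a\le t<a+W}(|w(t)|+|v(t)|)\Big).$$
The second moment of this quantity is bounded in $a$. Therefore
$$\mathbb E\big[Z(k)\,\mathbf 1\{\text{the intercepted times expose }k\}\big]\le K.\tag{4}$$

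Consider $J$ consecutive windows. By Lemma 3 and Markov's inequality, with probability at least $1-2\delta$ the transmissions expose a time in at least half of them. The variables $\gamma_2$ are independent of the transmissions. So the conditional probability that none of those windows is intercepted completely is at most $(1-p_2^W)^{J/2}$, which is below $\delta$ for large $J$.

By (4), there is $H$ such that, with probability at least $1-\delta$, we have $Z(k)\le H$ at every time in the $J$ windows that the interceptions expose. Hence any $J$ consecutive windows contain a time with $Z(k)\le H$, with probability at least $1-4\delta$. It follows that $\mathbb P(\liminf Z(k)\le H)\ge1-4\delta$. Letting $\delta\to0$ gives (3) and completes the proof of Theorem 1. ∎

## 4. Secrecy with Bounded Expected Error

We now impose the requirement that Tsiamis et al. (2016) place on the user. The next theorem identifies the plants for which their condition $p_2<p_1$ can yield almost sure secrecy.

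**Theorem 4.**

(i) If $\kappa\ge\log2$ and $p_1<1$, every withholding mechanism that is reliable in mean square satisfies (3).

(ii) If $\kappa<\log2$, there is $\bar p<1$ such that the following holds for all $p_1\ge\bar p$. A withholding mechanism that is reliable in mean square and almost surely secret exists if and only if $p_2<p_1$.

(iii) For every $n$, $d$ and $p_1>0$, there is $\bar\rho>1$ such that the same equivalence holds for all plants with these $n,d$ that have $\kappa<\infty$ and $\rho(A)\le\bar\rho$.

The mechanisms in (ii) and (iii) also satisfy the growth bounds of Theorem 1(i). ⋄

**Proof.** Reliability in mean square implies reliability in probability, and $\chi(p_1)<\log2$ for $p_1<1$. So Theorem 1 gives (i) and the necessity of $p_2<p_1$. For sufficiency we apply Proposition 2 with $\eta=2$ and with $F$ attaining $\kappa$.

For (ii), choose $h<r<|F|(\log2)/d$. Take $g=1$ and use every binary word as a codeword. Fix $\tau\ge\tau_0$ so large that $L=2^{(m-n-2)|F|}\ge e^{r\tau}$. A block can fail only if a packet is dropped, which has probability at most $\tau(1-p_1)$. Thus $\bar p=1-e^{-E\tau}/\tau$ suffices.

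For (iii), take $g=\lfloor m/(2n)\rfloor$ and $r=\chi(p_1)/(4d)$. At least $m/2-2$ slots remain for the label. As in Section 3, $(r,E')$-formats exist for all large $m$, with $E'>0$ depending only on $n$, $d$ and $p_1$. Suppose that $\lambda\le\min\{r/(4n),E'/88\}$. Since $h\le n\lambda$, we get $r-h\ge3n\lambda$, so $\beta\ge1/4$ and $E\le88\lambda\le E'$. ∎

## 5. Examples

**Generic plants.** Almost every matrix $A$ has $d=1$, and hence $\kappa=\infty$. The same holds for every scalar plant, and for the second order example of Tsiamis et al. (2016), whose eigenvalues are $1.2$ and $1.1$. For these plants, no reliable withholding rule can prevent the eavesdropper's error from returning to a bounded level infinitely often.

**Opposite eigenvalues.** Let $A=\operatorname{diag}(a,-a)$ with $a>1$, $C=[1\ \ 1]$ and $\Phi=I$. Then $d=2$, the space $N(\{0\})$ is spanned by $(1,-1)$, and $\kappa=2\log a$. Almost sure secrecy with mean square reliability is possible over some lossy links exactly when
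$$a<\sqrt2 .$$
For $a=1.2$, the critical probability of the Kalman filter is $1-a^{-4}\approx0.518$ (Mo and Sinopoli, 2010), while $\chi(p_1)=\kappa$ at $p_1\approx0.721$. Between these values, secrecy in expectation is achievable for every $p_2<p_1$, and almost sure secrecy for no $p_2>0$.

For a scalar confidential output $\Phi=[\phi_1\ \ \phi_2]$, the index is $2\log a$ if $\phi_1\ne\pm\phi_2$, and infinite otherwise. So each coordinate can be hidden under the same conditions, but their sum and their difference cannot.

**Rotations.** Let $A$ be $a>1$ times a planar rotation by $\theta\in(0,\pi)$, with $C=[1\ \ 0]$ and $\Phi=I$. If $\theta/\pi$ is irrational, then $\kappa=\infty$. If $\theta/\pi$ has denominator $d$ in lowest terms, the nonempty hiding sets are the singletons, and $\kappa=d\log a$. The condition of Theorem 4(ii) becomes $a^d<2$.

## 6. Conclusion

Withholding alone gives almost sure secrecy when the user has the better link, part of the state is periodically invisible, and the pattern of silences can carry the entropy of that part. Each requirement is necessary, apart from the undecided boundary case $\kappa=\chi(p_1)$. Under mean square reliability we characterized the plants, but not the least admissible $p_1$ for a given plant. The construction is an existence proof, and efficient labels and decoders remain to be found.

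## References

- Alon, N. and Spencer, J. (2016). *The Probabilistic Method*, 4th ed. Wiley.
- Anantharam, V. and Verdú, S. (1996). Bits through queues. *IEEE Trans. Inf. Theory*, 42.
- Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51.
- Gallager, R. (1968). *Information Theory and Reliable Communication*. Wiley.
- Jungers, R., Kundu, A. and Heemels, W. (2018). Observability and controllability analysis of linear systems subject to data losses. *IEEE Trans. Autom. Control*, 63.
- Kennedy, J., Ford, J., Quevedo, D. and Dressler, F. (2024). Innovation-based remote state estimation secrecy with no acknowledgments. *IEEE Trans. Autom. Control*, 69.
- Khojasteh, M., Tallapragada, P., Cortés, J. and Franceschetti, M. (2020). The value of timing information in event-triggered control. *IEEE Trans. Autom. Control*, 65.
- Leong, A., Quevedo, D., Dolz, D. and Dey, S. (2017). Remote state estimation over packet dropping links in the presence of an eavesdropper. arXiv:1702.02785.
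- Mo, Y. and Sinopoli, B. (2010). Towards finding the critical value for Kalman filtering with intermittent observations. arXiv:1005.2442.
- Ozarow, L. and Wyner, A. (1984). Wire-tap channel II. *AT&T Bell Labs Tech. J.*, 63.
- Park, S. Y. and Sahai, A. (2013). Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.
- Sahai, A. and Mitter, S. (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Trans. Inf. Theory*, 52.
- Schmidt, W. (1999). The zero multiplicity of linear recurrence sequences. *Acta Math.*, 182.
- Schulman, L. (1996). Coding for interactive communication. *IEEE Trans. Inf. Theory*, 42.
- Tsiamis, A., Gatsis, K. and Pappas, G. (2016). State estimation with secrecy against eavesdroppers. arXiv:1612.04942.
- Tsiamis, A., Gatsis, K. and Pappas, G. (2017). State-secrecy codes for networked linear systems. arXiv:1709.04530.
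- Wiese, M., Oechtering, T., Johansson, K., Papadimitratos, P., Sandberg, H. and Skoglund, M. (2016). Secure estimation and zero-error secrecy capacity. arXiv:1612.05552.

## Appendix A. Proof of Results

### Proof of Proposition 2

We use the bounds $\|\bar A\|\le e^{\lambda\tau+o(\tau)}$ and $\|(A|_X)^{-t}\|\le K(1+t)^{n-1}$. Put $D=\tau^{2n+2}$. Every condition below that $\tau$ be large is independent of $p_1$, $p_2$, $G$ and the format.

**Step 1: Delivering the secrets.** For $\ell=1,2,4,\dots$, the signaling bits of blocks $\ell,\dots,2\ell-1$ form an *epoch*. It carries the string $b$ of all secrets $b_i$ with $2\ell\le iG<4\ell$. Let $\delta=(p_1-p_2)/3$ and take $G\ge2\nu/\delta$, so that $b$ has at most $\delta\ell$ bits.

The sensor sends $M_1b+M_2b'$ over $\mathbb F_2$, where $b'$ consists of $\lceil(p_2+\delta)\ell\rceil$ fresh uniform bits. Call the epoch *good* if the rows of $[M_1\ M_2]$ received by the user have full column rank, and the rows of $M_2$ received by the eavesdropper are independent. This depends only on the erasures. In a good epoch the user recovers $b$, and the eavesdropper's bits are uniform whatever $b$ is.

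A uniform binary $s\times s'$ matrix is rank deficient with probability at most $2^{-|s-s'|}$. By Hoeffding's inequality and averaging, there are fixed $M_1,M_2$ for which the epoch is good with probability at least $1-Ke^{-\mu\ell}$. Here $K$ and $\mu$ depend only on $p_1,p_2$.

Thus the user decodes $b_i$ before block $iG$, except with probability $Ke^{-\mu iG/4}$. Define
$$\Lambda=1+\sqrt\nu\sum_{i\text{ not decoded}}\|\bar A\|^i .$$
Once $\tau$ is fixed, Minkowski's inequality gives $\mathbb E\Lambda^4<\infty$ for all large $G$.

At most one secret enters and at most one is retired in each block. So the jump $o_l-\bar Ao_{l-1}$ lies in a deterministic set $J_l$ of at most $4^\nu$ points. The values compatible with the decoded secrets form a subset $J_l'$, known to the user, of diameter at most $\Lambda$. Replacing the undecoded secrets by zero gives $\hat o_l$ with $|o_l-\hat o_l|\le\Lambda$.

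**Step 2: Choosing the labels.** For $-1\le i<j$, a *detour* on $(i,j]$ consists of $e_i=0$, nonzero points $e_{i+1},\dots,e_j\in\mathcal L$, and integer costs $\bar s_l\ge0$, subject to two conditions for each $l\in(i,j]$.

- We have $|\bar A^{-1}(e_l-z)-e_{l-1}|\le2De^{\lambda\tau\bar s_l}$ for some $z\in J_l-J_l$.
- If $\bar s_l=0$, then $\operatorname{dist}(e_l,N)\le2D$ and $\operatorname{dist}(\alpha_l\cdot e_l,\mathbb Z)<1/L$.

We claim that, for large $\tau$, the $\alpha_l$ can be chosen so that
$$\text{every detour of length }t=j-i\text{ has total cost greater than }\beta t.\tag{5}$$

Fix $e_{l-1}$ and count the possible $e_l$, ignoring the condition on $\alpha_l$. If $\bar s_l=s\ge1$, they lie in at most $16^\nu$ balls of radius $2D\|\bar A\|e^{\lambda\tau s}$. For large $\tau$, there are at most $e^{3n\lambda\tau s}$ of them.

If $\bar s_l=0$, there are at most $16^\nu(4D+1)^n$ choices for $z$ and for the coordinates of $e_l$ orthogonal to $N$. With these fixed, two solutions differ by a lattice point of $\bar A\{\xi\in N:|\xi|\le4D\}$. The unit cubes of $N$ centered at such points have disjoint interiors and lie in
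$$\bar A\{\xi\in N:|\xi|\le4D+\sqrt n\|\bar A^{-1}\|\}.$$
Since $|\det(\bar A|_N)|=e^{h\tau}$, there are at most $e^{h\tau+o(\tau)}$ possible $e_l$.

Now draw the $\alpha_l$ independently and uniformly from the torus $X/\mathcal L$. Since $e_l\ne0$, each condition on $\alpha_l$ holds with probability at most $2/L$. There are at most $4^t$ cost sequences with total at most $\beta t$, and each has at least $(1-\beta)t$ zeros. So (5) fails on a given interval of length $t$ with probability at most
$$4^t\exp\big(t\tau[-(r-h)(1-\beta)+3n\lambda\beta+o(1)]\big)=4^te^{-t\tau[(r-h)/2-o(1)]}\le16^{-t}.$$

We apply the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1). It states that finitely many events can all be avoided if there are numbers $x_I\in[0,1)$ such that event $I$ has probability at most $x_I\prod(1-x_{I'})$, the product being over its neighbors in a dependency graph.

Here the neighbors of an interval are the intervals that meet it. One of length $t$ meets at most $tt'$ of length $t'$. With $x_I=8^{-|I|}$,
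$$8^{-t}\prod_{t'\ge1}(1-8^{-t'})^{tt'}\ge8^{-t}\Big(1-\sum_{t'\ge1}t'8^{-t'}\Big)^t\ge16^{-t}.$$
So any finite family of failure events can be avoided. These events are open in the compact product of the tori, so one sequence $(\alpha_l)$ avoids them all. This proves (5).

**Step 3: The user's decoder.** Suppose that $CA^t\xi=0$ for all slots $t<nd$, where $\xi\in\mathbb R^n$. By the Cayley–Hamilton theorem for $A^d$, this holds in all slots. Since $\Pi$ is a polynomial in $A^d$, we get $\Pi\xi\in N$. Hence, without noise, a complete pilot group determines $\Pi x$ at its start, modulo $N$, by a linear map. Propagating back to the start of block $l$ gives an estimate $\check\xi_l$ of $\xi_l$ modulo $N$. The user takes the first complete group.

After block $j$, the user considers all paths $c'_{-1}=0$, $c'_0,\dots,c'_j\in\mathcal L$. The size of step $l$ is
$$\sigma_l=\min_{z\in J_l'}|\bar A^{-1}(c'_l-z)-c'_{l-1}|.$$
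The step has cost zero if all of the following hold:

- $\sigma_l\le D$;
- the label of $c'_l$ equals the decoded label;
- $\check\xi_l$ is available and $\operatorname{dist}(c'_l-\check\xi_l,N)\le D$.

Otherwise its cost is the least integer $s\ge1$ with $\sigma_l\le De^{\lambda\tau s}$. The user selects a path $c'$ of least total cost.

Put $c_{-1}=0$ and $e_l=c'_l-c_l$. Let $S_t$ be the cost of the last $t$ steps of the true path. Suppose $e_j\ne0$, and let $i=j-t$ be the last index with $e_i=0$. Replacing the last $t$ steps of $c'$ by those of $c$ gives another path, so those steps of $c'$ cost at most $S_t$.

Let $\bar s_l$ be the larger of the two paths' costs at step $l$. Then $e$ is a detour of total cost at most $2S_t$, and (5) gives $2S_t>\beta t$. Moreover,
$$|e_l|\le\|\bar A\|\big(|e_{l-1}|+2De^{\lambda\tau\bar s_l}\big)+\Lambda .$$
For large $\tau$, the quantity $\max\{|e_l|,\Lambda\}$ therefore grows by a factor of at most $e^{\lambda\tau(2+\bar s_l)}$ at step $l$. Since $\beta\le1/2$,
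$$|e_j|\le\Lambda e^{\lambda\tau(2t+2S_t)}\le\Lambda e^{5\lambda\tau S_t/\beta}.$$
Put $\theta=(10\eta\lambda\tau+2)/\beta$. Using $\mathbf 1\{2S_t>\beta t\}\le e^{2S_t/\beta-t}$, we obtain
$$\mathbb E(|e_j|/\Lambda)^{2\eta}\le\sum_{t=1}^{j+1}e^{-t}\,\mathbb Ee^{\theta S_t}.\tag{6}$$

**Step 4: The user's error.** For $l\ge0$, let $\zeta_l$ be the sum of the norms of $\bar\xi_l-\xi_l$, of $\bar A^{-1}\xi_{l+1}-\xi_l$, and of the errors modulo $N$ of all $g$ possible pilot estimates. These are at most $\tau+2$ centered Gaussian vectors with standard deviations $O(\tau^n)$, and they depend only on the noises in block $l$. Put $\zeta_{-1}=|\xi_0|$. The $\zeta_l$ are independent.

The offset cancels along the true path. Both $\sigma_l$ and $\operatorname{dist}(c_l-\check\xi_l,N)$ are thus at most $K_0\tau^n(1+\zeta_{l-1}+\zeta_l)$, with $K_0$ independent of $\tau$. Let $\omega_l$ be the least integer $s\ge0$ such that $K_0\tau^n(1+2\zeta_l)\le De^{\lambda\tau s}$. For large $\tau$, Gaussian tails give
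$$\mathbb P(\omega_l>s)\le K\tau\exp(-\mu\tau^2e^{2\lambda\tau s})\qquad(l,s\ge0),$$
with $K,\mu$ independent of $\tau$. As $\theta=O(\tau)$, it follows that $\mathbb Ee^{2\theta\omega_l}\to1$ as $\tau\to\infty$, uniformly in $l\ge0$. Also $\mathbb Ee^{2\theta\omega_{-1}}<\infty$.

Let $f_l$ indicate that block $l$ fails. The true cost of step $l$ is at most $f_l+\omega_{l-1}+\omega_l$. Given the plant's variables and the sensor's randomness, the $f_l$ are independent with means at most $e^{-E\tau}$. Since $\theta-E\tau=(2-\eta\lambda\tau)/\beta\to-\infty$, for large $\tau$ we have
$$\mathbb Ee^{\theta S_t}\le(1+e^{\theta-E\tau})^t\prod_{l=j-t}^{j}\mathbb Ee^{2\theta\omega_l}\le K2^t .$$
So (6) is bounded in $j$. The Cauchy–Schwarz inequality and $\mathbb E\Lambda^4<\infty$ give $\sup_j\mathbb E|e_j|^\eta<\infty$.

For $(j+1)\tau\le k<(j+2)\tau$, set $\hat x(k)=A^{k-j\tau}(c'_j-\hat o_j)$, and set $\hat x(k)=0$ for $k<\tau$. The error is at most $K(|e_j|+\Lambda)$ plus the norm of a centered Gaussian vector with bounded covariance. This proves the claim about the user.

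**Step 5: The eavesdropper's information.** Fix a large $k$, and put $j=\lfloor k/\tau\rfloor$ and $t_i=iG\tau$. The set $I=\{i:iG\le j<i(G+1)\}$ of active secrets has at least $\mu k$ elements.

Consider a second plant with the same initial state and noises, except that $\tilde w(t_i-1)=w(t_i-1)+b_i$ for $i\in I$. Its state is
$$\tilde x(t)=x(t)+\sum_{i\in I,\ t_i\le t}A^{t-t_i}b_i .$$
Since $b_i\in N$, its output $\tilde y$ equals $y$ in every slot. For $l\le j$, the vector $\bar\xi_l+o_l$ is a function of $\tilde y$ and of the secrets outside $I$, because no secret in $I$ has been retired. Hence $\mathcal Y_2(k)$ is determined by:

- the initial state and noises of the second plant;
- the secrets outside $I$;
- the variables $\gamma_2$ in pilot and label slots;
- the eavesdropper's signaling bits, with their erasures.

The secrets in $I$ are carried by at most two epochs, each of length at least $j/8$. These are good except with probability $Ke^{-\mu k}$. In that case the last item adds no information about these secrets to the first three.

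Let $\pi$ be the density of $w$, and write $\tilde w_i=\tilde w(t_i-1)$. Using auxiliary randomness, declare each $i\in I$ *masked*, independently, with conditional probability
$$\min_{b\in\{0,1\}^\nu}\pi(\tilde w_i-b)\big/\pi(\tilde w_i-b_i).$$
On the event that $i$ is masked, the joint density of $(\tilde w_i,b_i)$ is $2^{-\nu}\min_b\pi(\tilde w_i-b)$, which does not depend on $b_i$. The indices are masked independently with a fixed positive probability. So the masked set $I'$ has at least $\mu k$ elements, except with probability $Ke^{-\mu k}$.

Let $\mathcal G\supseteq\mathcal Y_2(k)$ be generated by the four items, the user's signaling erasures, the set $I'$ and the unmasked secrets. We have found an event $\mathcal E_k\in\mathcal G$, with $\mathbb P(\mathcal E_k^c)\le Ke^{-\mu k}$, on which $|I'|\ge\mu k$ and the $(b_i)_{i\in I'}$ are independent and uniform given $\mathcal G$. Furthermore,
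$$\Phi x(k)=(\text{a }\mathcal G\text{-measurable vector})-\sum_{i\in I'}\Phi A^{k-t_i}b_i .\tag{7}$$

**Step 6: The eavesdropper's error.** Let $a_i$ be a longest column of $\Phi A^{k-t_i}|_N$. We claim that $|a_i|\ge\mu_0$ for a constant $\mu_0>0$. Indeed, for each $0\le t<d$ the map $\Phi A^t|_N$ has a nonzero row. In a Jordan basis, some nonzero coordinate of that row is simply multiplied by an eigenvalue under each application of $A^d|_N$, and these eigenvalues have modulus at least one.

Condition further on all bits in (7) except those multiplying the $a_i$. A fixed fraction of the $a_i$ have a common coordinate bounded away from zero. By Erdős (1945), among the subset sums of $s$ real numbers of modulus at least one, at most $\binom{s}{\lfloor s/2\rfloor}$ lie in any open interval of length one. So on $\mathcal E_k$, every ball of radius $H$ has conditional probability at most $K(1+H)/\sqrt k$. Therefore
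$$\Omega_k(H)\le\frac{K(1+H)}{\sqrt k}+\mathbb P(\mathcal E_k^c\mid\mathcal Y_2(k)).$$
The last term has summable expectation, so it tends to zero almost surely. This proves almost sure secrecy. Taking $H$ to be a small multiple of $\sqrt k$ gives (1).

Finally, suppose that $A$ has no eigenvalue on the unit circle. Take $G$ so large that also $\sqrt\nu\|\bar A^{-G}\|\le1/3$. Then $|a_{i-1}|\ge3|a_i|$. Condition on all bits except those multiplying the $\lceil|I'|/2\rceil$ longest $a_i$ with $i\in I'$. Distinct subset sums of these vectors are at least $\frac12\mu_03^{\lfloor|I'|/2\rfloor}$ apart. For a small enough $\mu$, every $\mathcal Y_2(k)$-measurable estimate thus satisfies
$$\mathbb P\big(|\Phi x(k)-\hat z(k)|<e^{\mu k}\big)\le Ke^{-\mu k}.$$
The Borel–Cantelli lemma gives (2). ∎

### Proof of Lemma 3

We use the following theorem of Schmidt (1999). Consider a complex linear recurrence sequence of order at most $n$ that is not identically zero. If its characteristic roots are nonzero, and no ratio of two distinct roots is a root of unity, then it has at most $B$ zeros, where $B$ depends only on $n$. By the choice of $d$, the eigenvalues of $A^d|_X$ satisfy this hypothesis.

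**Step 1: Without exposure, the transmissions are confined.** Let $M=n(Bd+1)+1$ and $W=Mmd$. Divide the window into $M$ segments of length $md$, and let $\mathcal T$ be the set of transmission times. For a subspace $V\subseteq X$, let $F(V)$ be the set of residues $\varphi$ with $V\subseteq N(\{\varphi\})$. Call a time $t\in\mathcal T$ in the window *exceptional* if $t\bmod d\notin F(V_t)$.

The spaces $V_t$ decrease, so at most $n$ times have $V_{t+1}\ne V_t$. Every other exceptional time satisfies $CA^{t-a}V_t=\{0\}$ with $V_t\ne\{0\}$. Fix one of the at most $n$ nonzero values $V$ of $V_t$, and a residue $\varphi\notin F(V)$. For some $\xi\in V$, some coordinate of $l\mapsto CA^{\varphi+ld}\xi$ is not identically zero, so it has at most $B$ zeros. Thus there are at most $n+ndB<M$ exceptional times.

Some segment therefore has none. On it, $V_t$ equals a fixed $V$, and all transmissions have residues in $F=F(V)$. If no time is exposed, then $F$ hides $\Phi$, because $V\subseteq N(F)$. In that case
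$$\log\Delta(F)>|F|\chi(p_1).\tag{8}$$
For nonempty $F$ this follows from $\kappa>\chi(p_1)$. For empty $F$ it follows from $N(\emptyset)=X$ and $\rho(A)>1$.

**Step 2: Confined transmissions cannot serve the user.** Fix $F$ satisfying (8), a radius $H$, and a segment $[t_0,t_1)$. Let $\mathcal A$ be the event that all transmissions in the segment have residues in $F$ and that $|x(t_1)-\hat x(t_1)|\le H$. We show that $\mathbb P(\mathcal A)\to0$ as $m\to\infty$, uniformly in $t_0$. The argument combines the usual volume bound of data-rate theorems with Wolfowitz's strong converse.

Since $Q\succ0$, we can write $w(t_0-1)=\psi+w'$, where $\psi$ is a nondegenerate Gaussian vector in $N(F)$, independent of $w'$. Let $\mathcal H$ be generated by $x(0)$, $w'$, all other noises, the sensor's randomness, and the channel outcomes before $t_0$. Then $\psi$ is independent of $\mathcal H$. The user's data before $t_0$, the outputs in the $m|F|$ slots of the segment, and $x(t_1)-A^{md}\psi$ are all $\mathcal H$-measurable.

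For a binary pattern $z$ on these slots, let $\hat x_z$ be the user's estimate if exactly the packets marked by $z$ arrive in the segment. It is $\mathcal H$-measurable. The density of $A^{md}\psi$ on $N(F)$ is at most $K\Delta(F)^{-m}$, so
$$\mathbb P(|x(t_1)-\hat x_z|\le H)\le K(1+H)^n\Delta(F)^{-m}.\tag{9}$$

Given $\mathcal H$ and $\psi$, the decisions $u$ in these slots are fixed, and the received pattern has the Z-channel law $p(z\mid u)$. Let $q$ be the product of the capacity-achieving output laws. The ratio $\log(p(z\mid u)/q(z))$ is then a sum of $m|F|$ independent bounded terms, each of mean at most $\chi(p_1)$ (Gallager, 1968, Theorem 4.5.1).

Choose $\chi'$ strictly between the two sides of (8). By Chebyshev's inequality, $p(z\mid u)\le e^{m\chi'}q(z)$ except with probability $K/m$. Summing (9) over $z$ gives
$$\mathbb P(\mathcal A)\le\frac Km+K(1+H)^ne^{m\chi'}\Delta(F)^{-m}\longrightarrow0 .$$

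**Step 3: Conclusion.** By Step 1, the probability that no time is exposed is at most
$$M\sup_k\mathbb P(|x(k)-\hat x(k)|>H)$$
plus the probabilities of at most $M2^d$ events $\mathcal A$. The number $M$ does not depend on $m$. Choose $H$ so that the displayed term is at most $\delta/2$, and then choose $m$ so that the remaining terms total at most $\delta/2$. ∎
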